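# The exponents for which $l^\alpha$ minimization finds a sparsest representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an underdetermined linear system, $l^\alpha$ minimization returns only sparsest representations once $\alpha>0$ is small enough. We study the whole set of exponents in $(0,1]$ with this property. Its possible complements are exactly the finite unions of compact subintervals of $(0,1]$. For $n\ge4$ equations, $p>n$ unknowns and a unique sparsest representation, the largest possible number of components lies between $\lfloor (p-4)/(n-3)\rfloor^{n-3}$ and $2n\binom pn$. The lower bound holds with a sparsest representation having two nonzero entries. Irregular sets also arise for Gaussian dictionaries. Given two disjoint compact subsets of $(0,1)$, we construct a law of the nonzero coefficients, arbitrarily close to the normal law, such that with high probability recovery succeeds on the first set and fails on the second. This last result requires the proportion of nonzero coefficients and the ratio $n/p$ to be close enough to 1.

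**Keywords:** Sparsest representations, $l^\alpha$ minimization, Solution path, Gaussian dictionaries.

## 1 Introduction

Let $D=(d_1|\dots|d_p)$ be an $n\times p$ matrix of rank $n<p$ and let $y\in\mathbb R^n$. A representation of $y$ is a solution of $Dx=y$. We write $S_0$ for the set of representations whose number $\|x\|_0$ of nonzero entries is minimal. For $\alpha\in(0,1]$, a classical surrogate for $S_0$ is

$$S_\alpha:=\operatorname{argmin}\ \|x\|_\alpha^\alpha\ \text{ subject to } Dx=y,\qquad\text{where }\|x\|_\alpha^\alpha=\sum_{i=1}^p|x_i|^\alpha. \tag{$\mathcal P_\alpha$}$$

The case $\alpha=1$ is the basis pursuit. We call an exponent *exact* when it belongs to

$$E(D,y):=\{\alpha\in(0,1]\mid S_\alpha\subset S_0\}.$$

Tardivel, Servien and Concordet [9, Theorem 1] prove an exactness theorem for general concave penalties, with no assumption on $D$ or on the sparsity. For the power penalty, which is the one used in their experiments, it says that $E(D,y)$ contains an interval $(0,\alpha_0)$; see also [3, 8]. It is tempting to strengthen this into a threshold statement, according to which lowering the exponent never harms.

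Several results point in that direction. If one exponent recovers *all* vectors with at most $s$ nonzero entries, then so does every smaller exponent [6]. Simulations on Gaussian dictionaries favour exponents below 1 [1]. For these dictionaries, a replica calculation by Zheng et al. [12] predicts a noiseless phase transition that is common to all $\alpha<1$ and better than that of the basis pursuit.

The closest work in the opposite direction is that of Wang, Xu and Tang [11]. They give a system in which an exponent below 1 yields a denser solution than the basis pursuit, so lowering the exponent can harm. They also study Gaussian dictionaries when $n/p$ approaches 1, asking for the recovery of all vectors with a given support and given signs. The threshold for $s/p$ is then $2/3$ for every $\alpha<1$, against 1 for the basis pursuit. In that result the magnitudes of a bad vector may depend on $D$, and all the exponents below 1 behave alike.

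We show that the theorem of [9] admits no strengthening of the threshold type, in three senses.

- Apart from openness and a finite number of components, containing an interval $(0,\alpha_0)$ is the only constraint on $E(D,y)$.
- The number of components can be $\binom pn^{1-o(1)}$ when $n$ and $p/n$ tend to infinity. This is optimal for systems with a unique sparsest representation.
- For a Gaussian dictionary and an independent signal with i.i.d. entries, success and failure can be prescribed on any two disjoint compact subsets of $(0,1)$. Here $n/p$ and the proportion of nonzero entries are close to 1.

All these statements concern global minimizers. Section 2 treats deterministic systems and section 3 treats random ones. The proofs are in the appendix.

## 2 The set of exact exponents

The first theorem is a complete converse, for the power penalty, of the theorem of [9]. Single points count as compact intervals.

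**Theorem 1** *A set $E\subset(0,1]$ is of the form $E(D,y)$ if and only if $(0,1]\setminus E$ is a finite union of compact intervals. The system can always be chosen with a unique sparsest representation, which has two nonzero entries.*

Two nonzero entries are needed. Indeed, $\|x\|_\alpha$ is nonincreasing in $\alpha$, and it is constant when $\|x\|_0\le1$. So $E(D,y)$ is an interval when the sparsest representations have at most one nonzero entry.

The proof of theorem 1 is elementary, and it uses new unknowns for each interval. The next theorem shows that far smaller systems can already have many components. Let $N(n,p)$ be the largest number of connected components of $E(D,y)$ among the $n\times p$ systems with a unique sparsest representation.

**Theorem 2** *Let $p>n\ge4$ and $J:=\lfloor (p-4)/(n-3)\rfloor^{n-3}$. Then*

$$J<N(n,p)\le 2n\binom pn .$$

*More precisely, let $I$ be a nonempty open subinterval of $(0,1)$. There exist an $n\times p$ system with $S_0=\{x^*\}$ and $\|x^*\|_0=2$, and exponents $\alpha_1<\dots<\alpha_{2J+1}$ in $I$, such that:*

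*i) for odd $i$, $S_{\alpha_i}=\{x^*\}$;*

*ii) for even $i$, $S_{\alpha_i}$ consists of one vector with $n-1$ nonzero entries, and these $J$ vectors are distinct.*

Thus $N(n,2n)>2^{n-3}$, and $\log N(n,p)\sim\log\binom pn$ when $n\to\infty$ and $p/n\to\infty$. On the logarithmic scale, the path $\alpha\mapsto S_\alpha$ then visits as many vectors as an exhaustive search over the $n\times n$ submatrices of $D$. It can also return to $x^*$ between any two of these visits. Exponentially long paths are known for the regularization parameter of the support vector machine [4] and of the lasso [7]. Here the parameter is the exponent.

The alternation does not depend on degeneracies of $D$, and it persists for approximations. As in [9], let $S_\alpha^\epsilon$ and $S_0^\epsilon$ be the solution sets obtained under the constraint $\|y-Dx\|_2^2\le\epsilon$.

**Proposition 1** *Take the system and the exponents of theorem 2. Let $D'$ be close enough to $D$, with any $n$ of its columns linearly independent, and let $y'=D'x^*$. For all small enough $\epsilon\ge0$, the system $(D',y')$ satisfies $S^\epsilon_{\alpha_i}\subset S_0^\epsilon$ for odd $i$ and $S^\epsilon_{\alpha_i}\cap S_0^\epsilon=\emptyset$ for even $i$.*

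## 3 Random dictionaries

The systems of section 2 are designed for their purpose. We now use the dictionary of the simulations in [9], namely $d_j=g_j/\|g_j\|_2$ with $g_1,\dots,g_p$ independent standard Gaussian vectors of $\mathbb R^n$. We set $y=D\tilde x$, where $\tilde x$ is independent of $D$ and its entries are independent copies of a random variable $X$. We assume that $\mathbb EX^2<\infty$ and that $\rho:=\mathbb P(X\ne0)$ lies in $(0,1)$.

Let $Z$ be standard normal and independent of $X$, and define

$$\Psi_X(\alpha,t):=\mathbb E|X+tZ|^\alpha-\mathbb E|X|^\alpha .$$

When $n/p$ is close to 1, exactness is governed by the sign of this function.

**Theorem 3** *Let $F\subset(0,1)$ and $G\subset[0,1]$ be compact sets such that*

*a) for each $\alpha\in F$, $\Psi_X(\alpha,t)<0$ for some $t>0$;*

*b) for each $\alpha\in G\setminus\{0\}$, $\Psi_X(\alpha,t)>0$ for all $t>0$.*

*Then there exists $\delta<1$ such that, when $p\to\infty$ with $\delta p\le n<p$, the following holds with probability tending to 1:*

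$$S_0=\{\tilde x\},\qquad G\setminus\{0\}\subset E(D,y),\qquad F\cap E(D,y)=\emptyset. \tag{1}$$

If the nonzero coefficients are standard normal, as in [9], then $\Psi_X>0$ everywhere and all exponents are exact in this regime. If they are equal to $\pm1$, then $\Psi_X(1,t)>0$ by Jensen's inequality and the atom at 0. On the other hand, for a fixed $\alpha<1$,

$$\mathbb E|1+tZ|^\alpha-1=-\alpha(1-\alpha)t^2/2+o(t^2)\qquad (t\to0).$$

So for $\rho$, and then $n/p$, close enough to 1, the basis pursuit recovers $\tilde x$ and $\mathcal P_\alpha$ does not.

The next theorem shows that every pattern is produced by a small perturbation of the standard normal density $\varphi$.

**Theorem 4** *Let $F\subset(0,1)$ and $G\subset[0,1]$ be any disjoint compact sets, and let $\eta\in(0,1)$. There exist $\rho_0<1$ and a smooth even probability density $q$ with $|q-\varphi|\le\eta\varphi$ that have the following property. If $\rho\in[\rho_0,1)$ and the law of $X$ given $X\neq0$ has density $q$, then there exists $\delta<1$ such that (1) holds with probability tending to 1 when $p\to\infty$ with $\delta p\le n<p$.*

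In particular, with the law of the signal and the limit of $n/p$ both fixed, recovery can be lost and regained any prescribed number of times as $\alpha$ decreases. For global minimizers, a phase transition common to all $\alpha<1$, as predicted in [12], therefore cannot hold for every law of the coefficients and every ratio $n/p$.

A large $\rho$ cannot be avoided in this regime. We have $|x+v|^\alpha-|x|^\alpha\ge-|v|^\alpha\mathbb 1_{xv<0}$, which gives $\Psi_X(\alpha,t)\ge(1-3\rho/2)\,t^\alpha\,\mathbb E|Z|^\alpha$. Hence a) requires $\rho>2/3$ when $F$ is nonempty, in agreement with [11].

## 4 Conclusion

The interval $(0,\alpha_0)$ provided by [9] is all that can be guaranteed about the position of the exact exponents of a general system. Beyond it, success and failure can alternate exponentially many times, even when the sparsest representation has two nonzero entries. For nearly square Gaussian dictionaries and signals with few zeros, they can alternate in any prescribed finite pattern. We do not know whether such alternations occur with high probability for Gaussian dictionaries when $n/p$ is small.

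## 5 Appendix

### 5.1 Proof of theorem 1

A representation $z$ is *basic* if the family $(d_i)_{i\in\operatorname{supp}(z)}$ is linearly independent. Such a family extends to a basis of $\mathbb R^n$ made of columns of $D$, and this basis determines $z$. So the set $\mathcal B$ of basic representations has at most $\binom pn$ elements. By [9, Lemmas 1 and 2], $S_0\subset\mathcal B$ and $S_\alpha\subset\mathcal B$ for $\alpha\in(0,1)$.

**Lemma 1** *The set $E(D,y)$ is open in $(0,1]$, contains all small exponents and has finitely many components. If $S_0$ is a singleton, it has at most $2n\binom pn$ components.*

**Proof:** The set $S_1$ is compact and convex. If $z\in S_1$ is not basic, take a nonzero $h\in\ker D$ supported in $\operatorname{supp}(z)$. The function $t\mapsto\|z+th\|_1$ is affine near 0 and minimal at 0, hence constant near 0. So $z$ is not an extreme point, and $S_1$ is the convex hull of $S_1\cap\mathcal B$.

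With the convention $\min\emptyset=+\infty$, set

$$E':=\Big\{\alpha\in(0,1]\ \Big|\ \min_{z\in\mathcal B\setminus S_0}\|z\|_\alpha^\alpha>\min_{x\in S_0}\|x\|_\alpha^\alpha\Big\}.$$

Then $E(D,y)$ is either $E'$ or $E'\setminus\{1\}$, and it is $E'$ when $S_0$ is a singleton.

For $z\in\mathcal B\setminus S_0$ and $x\in S_0$, the function $\alpha\mapsto\|z\|_\alpha^\alpha-\|x\|_\alpha^\alpha$ is a linear combination of at most $2n$ real exponentials. Its limit at 0 is positive. By Rolle's theorem it has at most $2n-1$ zeros. Thus $E'$ is open and contains all small exponents, and the left endpoint of each of its components is 0 or one of these zeros. When $S_0$ is a singleton, there are at most $1+(2n-1)(|\mathcal B|-1)$ such points. □

**Lemma 2** *Let $m\ge2$ be an integer and $0<a\le b$. There exist $u_0>1>\sigma>0$ such that $g(\alpha):=u_0^\alpha+m\sigma^\alpha$ satisfies $\{\alpha\mid g(\alpha)\le2\}=[a,b]$. If $a=b$, then $g(a)=2$ and $g'(a)=0$.*

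**Proof:** For $U\in[1,2)$, set $V=(2-U)/m$, $u_0=U^{1/a}$ and $\sigma=V^{1/a}$, so that $g(a)=2$.

If $b>a$, then $g(b)=U^{b/a}+mV^{b/a}$ equals $1+m^{1-b/a}<2$ at $U=1$, and tends to $2^{b/a}>2$ as $U\to2$. Some $U\in(1,2)$ therefore gives $g(b)=2$.

If $b=a$, then $ag'(a)=U\log U+mV\log V$ goes from $-\log m$ to $2\log2$. Some $U\in(1,2)$ therefore gives $g'(a)=0$.

In both cases the strict convexity of $g$ concludes the proof. □

**Proof of theorem 1:** Lemma 1 gives the necessity. Conversely, let $(0,1]\setminus E=\bigcup_{i=1}^r[a_i,b_i]$. Lemma 2 with $m=2$ provides vectors $c^i\in(0,\infty)^3$ such that $\|c^i\|_\alpha^\alpha\le2$ exactly when $\alpha\in[a_i,b_i]$. If $E=(0,1]$, take $r=1$ and $c^1=(1,1,1)$ instead.

Choose a system whose set of representations is the affine space

$$\{(\lambda_0,\lambda_0,\lambda_1c^1,\dots,\lambda_rc^r)\mid\lambda_0+\dots+\lambda_r=1\}.$$

Its unique sparsest element is $x^*=(1,1,0,\dots,0)$. The objective of $\mathcal P_\alpha$ is $2|\lambda_0|^\alpha+\sum_{i\ge1}|\lambda_i|^\alpha\|c^i\|_\alpha^\alpha$, and $\sum_{i\ge0}|\lambda_i|^\alpha\ge1$. Hence $x^*$ is the unique minimizer if $\|c^i\|_\alpha^\alpha>2$ for every $i$. If $\|c^i\|_\alpha^\alpha\le2$ for some $i$, the point with $\lambda_i=1$ and the other $\lambda_j$ equal to 0 is at least as good as $x^*$. Thus $E(D,y)=E$. □

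### 5.2 Proof of theorem 2 and of proposition 1

The upper bound is in lemma 1. For the lower bound, we build $J$ competitors of $x^*$, indexed by the integers $k$ with $d$ digits in base $M$. Concavity forces one nonzero unknown per digit, a device also used in hardness proofs [5]. The main step is to make the cost of the $k$-th competitor a *convex* quadratic function of $k$, to leading order, while using only one equation per digit.

Fix $\beta\in I$, and set $d=n-3$ and $M=\lfloor(p-4)/d\rfloor$, so that $J=M^d$. Lemma 2 with $m=d+1$ and $a=b=\beta$ gives $u_0$, $\sigma$ and $g$. Define the positive constants

$$c_0=\frac{g''(\beta)}2,\qquad c_1=\frac{\beta(1-\beta)}2\sigma^\beta,\qquad c_2=\frac{\beta(1-\beta)}2\big(u_0^{-\beta}+\sigma^{-\beta}\big).$$

Choose $\kappa>0$ and $A\neq0$ such that

$$\beta A\log(u_0/\sigma)=-2c_0\kappa,\qquad c_1/d-c_2A^2=c_0\kappa^2. \tag{2}$$

This is possible: the first equation makes $A$ proportional to $\kappa$, and the second then gives a positive value of $\kappa^2$. Set $C=c_1/\beta$ and $\mu=c_0\kappa^2/(8\beta)$.

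The unknowns are $x_1,x_2,u,v$ and $w_{j,a}$ for $1\le j\le d$ and $0\le a<M$. If $dM+4<p$, we add zero columns. Write $b_{j,a}=aM^{j-1}$ and

$$\lambda=1-x_1,\qquad L_1=\frac1\sigma\sum_{j,a}b_{j,a}w_{j,a},\qquad L_2=\frac1\sigma\sum_{j,a}b_{j,a}^2w_{j,a}.$$

For a small $\tau>0$, the $n$ equations are

$$\begin{aligned}
&x_1=x_2,\\
&\sum_a(1+\tau b_{j,a})w_{j,a}-\tau\sigma L_1/d=\sigma\lambda\qquad(1\le j\le d),\\
&u=u_0\lambda+u_0^{1-\beta}\big(\tau AL_1+\tau^2(CL_2-\mu\lambda)\big),\\
&v=\sigma\lambda-\sigma^{1-\beta}\tau AL_1 .
\end{aligned} \tag{3}$$

This system has rank $n$ at $\tau=0$, hence also for small $\tau$. Summing the $d$ equations of the second line gives

$$\sum_{j,a}w_{j,a}=d\sigma\lambda. \tag{4}$$

Let $x^*$ be the solution with $x_1=x_2=1$ and all other entries zero.

For $k=\sum_ja_jM^{j-1}\in\{0,\dots,J-1\}$, let $z^k$ be the solution with $x_1=x_2=0$ that is supported on $u$, $v$ and the $w_{j,a_j}$. It exists and is unique for small $\tau$, since the $w_{j,a_j}$ solve a $d\times d$ system whose matrix is the identity up to $O(\tau)$. As $\tau\to0$, its entry $u$ tends to $u_0$, while $v$ and the $w_{j,a_j}$ tend to $\sigma$. In particular $\|z^k\|_0=n-1$.

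**Lemma 3** *For $\tau$ small enough, $S_0=\{x^*\}$. For $\tau$ and $|\alpha-\beta|$ small enough, $S_\alpha\subset\{x^*,z^0,\dots,z^{J-1}\}$.*

**Proof:** Consider a solution with at most two nonzero entries. If $x_1\ne0$, then $w=0$, so $\lambda=0$ by (4) and the solution is $x^*$. If $x_1=0$, then $\lambda=1$ and $w\ne0$, and there are two cases.

- One entry of $w$ is nonzero. It equals $d\sigma$, so $u$ and $v$ are both nonzero for small $\tau$. This is a contradiction.
- Two entries of $w$ are nonzero, with coefficients $b$ and $b'$ in $L_1$. Then $u=v=0$, and (4) gives $L_2=(b+b')L_1-bb'd$. From $v=0$ we get $\tau AL_1=\sigma^\beta$, hence $L_2=O(1/\tau)$. Then $u=0$ reads $u_0^\beta+\sigma^\beta+O(\tau)=0$, again a contradiction.

For the second claim, let $\tau\to0$ and $\alpha\to\beta$ along a sequence, and take $z\in S_\alpha$ for each term. Since $\|z\|_\alpha^\alpha\le2$, a subsequence converges to a solution $\bar z$ of (3) with $\tau=0$, and $\|\bar z\|_\beta^\beta\le2$. By subadditivity of $t\mapsto t^\beta$ and $g(\beta)=2$,

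$$\|\bar z\|_\beta^\beta\ge2|1-\lambda|^\beta+g(\beta)|\lambda|^\beta\ge2 .$$

Equality forces $\lambda\in\{0,1\}$, at most one nonzero $w_{j,a}$ for each $j$, and zero entries on the added columns. So $\bar z$ is $x^*$ or the limit of some $z^k$. Far enough along the subsequence, the support of $z$ therefore contains that of $x^*$ or of $z^k$. Since $z$ is basic, it equals that vector. □

**Lemma 4** *Fix $\theta\in\mathbb R$ and let $\alpha=\beta+\tau\theta$. For each $k$, as $\tau\to0$,*

$$\|z^k\|_\alpha^\alpha=2+c_0\tau^2\big((\theta-\kappa k)^2-\kappa^2/8\big)+O(\tau^3).$$

**Proof:** Write $b_j=b_{j,a_j}$, $Q=\sum_jb_j^2$ and $w_{j,a_j}=\sigma(1+r_j)$. We have $\sum_jb_j=k$, $L_1=k+O(\tau)$ and $L_2=Q+O(\tau)$. By (4), $\sum_jr_j=0$. By (3), $r_j=-\tau(b_j-k/d)+O(\tau^2)$. Taylor's formula gives

$$\begin{aligned}
\sum_jw_{j,a_j}^\alpha&=d\sigma^\alpha-c_1\tau^2(Q-k^2/d)+O(\tau^3),\\
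u^\alpha+v^\alpha&=u_0^\alpha+\sigma^\alpha+\alpha\tau AL_1\big(u_0^{\tau\theta}-\sigma^{\tau\theta}\big)+\beta\tau^2(CQ-\mu)-c_2\tau^2A^2k^2+O(\tau^3).
\end{aligned}$$

Moreover $g(\alpha)=2+c_0\tau^2\theta^2+O(\tau^3)$ and $u_0^{\tau\theta}-\sigma^{\tau\theta}=\tau\theta\log(u_0/\sigma)+O(\tau^2)$. The terms in $Q$ cancel because $\beta C=c_1$. The coefficient of $\tau^2$ in the sum is thus

$$c_0\theta^2+\beta A\log(u_0/\sigma)\,k\theta+(c_1/d-c_2A^2)k^2-\beta\mu .$$

By (2), it equals $c_0(\theta-\kappa k)^2-c_0\kappa^2/8$. □

**Proof of theorem 2:** Take $\alpha_i=\beta+\tau\kappa(i/2-1)$ for $1\le i\le2J+1$. By lemma 4, for small $\tau$ and all $i$ and $k$, the difference $\|z^k\|_{\alpha_i}^{\alpha_i}-2$ has the sign of $(i/2-1-k)^2-1/8$. For odd $i$ this is positive for all $k$. For even $i$ it is negative for $k=i/2-1$ and positive for the other $k$. Since $\|x^*\|_\alpha^\alpha=2$, lemma 3 gives i) and ii). The $J+1$ exponents of odd index then lie in distinct components of $E(D,y)$. □

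**Proof of proposition 1:** Fix $\alpha=\alpha_i$. Let $D_l\to D$ and $\epsilon_l\to0$, and let $z_l\in S_\alpha^{\epsilon_l}$ for the system $(D_l,D_lx^*)$. Since $\|z_l\|_\alpha^\alpha\le2$, the sequence $(z_l)$ is bounded. Its limit points are representations of $y$ in $D$, with cost at most 2.

Suppose that $i$ is odd. Then $z_l\to x^*$. Let $T=\operatorname{supp}(x^*)$ and let $e_l$ be the $l^1$ norm of $z_l$ outside $T$. Let $z_l'$ be the vector supported on $T$ such that $D_lz_l'$ is the orthogonal projection of $D_lz_l$ onto the span of the columns of $D_l$ indexed by $T$. This span contains $D_lx^*$, so $z_l'$ is admissible. The columns of $D$ indexed by $T$ are independent, so $z'_l-z_l=O(e_l)$. The cost restricted to $T$ is Lipschitz near $x^*$, hence

$$\|z_l'\|_\alpha^\alpha\le\|z_l\|_\alpha^\alpha-e_l^\alpha+O(e_l).$$

Since $\alpha<1$ and $e_l\to0$, optimality forces $e_l=0$ for large $l$.

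Suppose that $i$ is even. Some representation of $y$ has cost below 2. As $D$ has rank $n$, it is a limit of solutions of $D_lz=D_lx^*$. So every limit point of $(z_l)$ has cost below 2, and therefore has more than two nonzero entries. The same holds for $z_l$ when $l$ is large.

Consequently, for $(D',\epsilon)$ near $(D,0)$, the minimizers have two nonzero entries for odd $i$ and more than two for even $i$. Finally, if any $n$ columns of $D'$ are independent, then $y'$ is at a positive distance from the line spanned by each column. For small $\epsilon$, the sparsest $\epsilon$-approximations thus have exactly two nonzero entries. □

### 5.3 Proof of theorem 3

For a probability measure $\nu$ on $\mathbb R^2$, set

$$\Psi_\nu(\alpha,t):=\int\big(|x+th|^\alpha-|x|^\alpha\big)\,d\nu(x,h).$$

Fix a sequence $(\psi_i)$ of 1-Lipschitz functions from $\mathbb R^2$ to $[-1,1]$ that determines weak convergence. For an integer $l\ge1$, we call $\nu$ *$l$-typical* if $\int(x^2+h^2)\,d\nu\le\mathbb EX^2+17$ and

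$$|\nu(x\ne0)-\rho|\le\frac1l,\qquad\Big|\int\psi_i\,d\nu-\mathbb E\psi_i(X,Z)\Big|\le\frac1l\quad\text{for all } i\le l .$$

**Lemma 5** *Under the assumptions of theorem 3, there exists $l$ such that, for every $l$-typical $\nu$, the properties a) and b) hold with $\Psi_\nu$ in place of $\Psi_X$.*

**Proof:** Otherwise there are $l$-typical measures $\nu_l$, with $l\to\infty$ along a subsequence, that all violate the same property. By Skorokhod's theorem, we may realize them as the laws of pairs $(X_l,Z_l)$ that converge almost surely to $(X,Z)$. These pairs are bounded in $L^2$. Uniform integrability gives

$$\Psi_{\nu_l}(\alpha_l,t_l)\to\Psi_X(\alpha,t)\quad\text{whenever }\alpha_l\to\alpha\text{ in }(0,1]\text{ and }t_l\to t\text{ in }(0,\infty). \tag{5}$$

Suppose that a) fails at $\alpha_l\in F$. Extract a limit $\alpha\in F$ and choose $t$ with $\Psi_X(\alpha,t)<0$. Then (5) with $t_l=t$ gives a contradiction.

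Suppose now that $\Psi_{\nu_l}(\alpha_l,t_l)\le0$ with $\alpha_l\in G\setminus\{0\}$ and $t_l>0$. Extract limits $\alpha\in G$ and $t\in[0,\infty]$. We rule out three cases.

*Case $t>0$ and $\alpha>0$.* If $t$ is finite, (5) contradicts b). If $t=\infty$, Fatou's lemma gives $\mathbb E|X_l+t_lZ_l|^{\alpha_l}\to\infty$, while $\mathbb E|X_l|^{\alpha_l}$ stays bounded.

*Case $t>0$ and $\alpha=0$.* Almost surely, $|X_l+t_lZ_l|$ has a limit in $(0,\infty]$. Hence $\liminf\mathbb E|X_l+t_lZ_l|^{\alpha_l}\ge1$ by Fatou's lemma. On the other hand, Hölder's inequality gives

$$\mathbb E|X_l|^{\alpha_l}\le\mathbb P(X_l\ne0)^{1-\alpha_l/2}\,(\mathbb EX^2+17)^{\alpha_l/2}\longrightarrow\rho<1 .$$

*Case $t=0$.* For every real $v$ and every exponent $a\in(0,1]$, we have $|1+v|^a\ge1+av-6v^2$. This follows from Taylor's formula when $|v|\le1/2$, and the right side is nonpositive otherwise.

Fix $r\in(0,1)$ with $\mathbb P(|X|=r)=0$. We use this inequality where $|X_l|>r$, and subadditivity where $0<|X_l|\le r$. For $t_l\le1$ we obtain

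$$\begin{aligned}
t_l^{-\alpha_l}\Psi_{\nu_l}(\alpha_l,t_l)\ge{}&\mathbb P(X_l=0,|Z_l|>1)-\mathbb E\big[(1+|Z_l|)\mathbb 1_{0<|X_l|\le r}\big]\\
&-\Big|\mathbb E\big[\operatorname{sign}(X_l)|X_l|^{\alpha_l-1}Z_l\mathbb 1_{|X_l|>r}\big]\Big|-6r^{-2}t_l\,\mathbb EZ_l^2 .
\end{aligned}$$

The fourth term tends to 0. So does the third, by uniform integrability and because $Z$ is centered and independent of $X$.

Let $\pi_r=\mathbb P(0<|X|\le r)$. Since $\mathbb P(X_l=0)\to1-\rho$, we have $\mathbb P(0<|X_l|\le r)\to\pi_r$. Applying the Cauchy–Schwarz inequality to the second term, we find that the lower limit of the right side is at least

$$(1-\rho)\,\mathbb P(|Z|>1)-O(\sqrt{\pi_r}).$$

This is positive for small $r$, which is the last contradiction. □

**Proof of theorem 3:** We use a net in a Gaussian parametrization of the kernel, as in [2, 11]. The standard bounds on nets and Gaussian norms can be found in [10].

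Take $l$ from lemma 5, and choose $\delta\in(\rho,1)$ with $(1-\delta)\log(19l)\le1/(36l^2)$. Let $m=p-n$. The kernel of $(g_1|\dots|g_p)$ has the law of the range of a $p\times m$ standard Gaussian matrix $H$, independent of $\tilde x$.

For a fixed unit vector $e\in\mathbb R^m$, the pairs $(\tilde x_j,(He)_j)$ are independent copies of $(X,Z)$. By Hoeffding's inequality, the empirical mean of $\psi_i$ over these pairs differs from $\mathbb E\psi_i(X,Z)$ by more than $1/(3l)$ with probability at most $2\exp(-p/(18l^2))$.

The unit sphere of $\mathbb R^m$ has a $1/(9l)$-net with at most $(19l)^m\le\exp(p/(36l^2))$ points. With probability tending to 1, the deviation is therefore at most $1/(3l)$ for all $i\le l$ and all points of the net, and the operator norm of $H$ is at most $3\sqrt p$. Since the $\psi_i$ are 1-Lipschitz, the deviation is then at most $2/(3l)$ for all unit vectors $e$.

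The kernel of $D$ is obtained from that of $(g_1|\dots|g_p)$ by multiplying the $j$-th coordinate by $\|g_j\|_2/\sqrt n$. These factors tend to 1 in probability, uniformly in $j$, so they change the empirical means by $o(1)$, uniformly in $e$. We also apply the law of large numbers to $\|\tilde x\|_0$ and $\|\tilde x\|_2^2$.

It follows that, with probability tending to 1, every nonzero vector of $\ker D$ can be written $th$, where $t>0$ and the empirical law $\nu$ of the pairs $(\tilde x_j,h_j)$ is $l$-typical. Now

$$\|\tilde x+th\|_\alpha^\alpha-\|\tilde x\|_\alpha^\alpha=p\,\Psi_\nu(\alpha,t),$$

and $\ker D\ne\{0\}$. Lemma 5 gives $S_\alpha=\{\tilde x\}$ for all $\alpha\in G\setminus\{0\}$, and $\tilde x\notin S_\alpha$ for all $\alpha\in F$.

It remains to identify $S_0$. Since $\delta>\rho$, we have $\|\tilde x\|_0<n$ with probability tending to 1. Condition on such an $\tilde x$, and let $T$ be a set of fewer than $n$ indices that misses some $i\in\operatorname{supp}(\tilde x)$. The event $y\in\operatorname{span}(d_j)_{j\in T}$ places $d_i$ in a proper affine subspace determined by the other columns, so it has probability zero. The columns indexed by $\operatorname{supp}(\tilde x)$ are almost surely independent. Hence $S_0=\{\tilde x\}$. □

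### 5.4 Proof of theorem 4

If $F$ is empty, take $q=\varphi$ and apply theorem 3. We now assume that $F$ is nonempty.

Let $K(t)=1-e^{-t^2/2}$. This is an increasing and concave function of $t^2$ that vanishes at 0, so

$$\min(1,v^2)K(t)\le K(vt)\le\max(1,v^2)K(t)\qquad(t,v>0). \tag{6}$$

We use the classical formula $|x|^\alpha=C_\alpha\int_0^\infty(1-\cos\xi x)\,\xi^{-1-\alpha}d\xi$, where $C_\alpha>0$. For a symmetric, square integrable variable $Y$ with characteristic function $\hat q$, it gives

$$\Psi_Y(\alpha,t)=C_\alpha\int_0^\infty\hat q(\xi)K(t\xi)\,\xi^{-1-\alpha}d\xi. \tag{7}$$

We first obtain the required signs with finitely many frequencies and coefficients of arbitrary sign. We then realize these frequencies as small, fast oscillations of the normal density.

Let $(a_i,b_i)$, $1\le i\le r$, be the components of $(0,1)\setminus G$ that meet $F$. They are finitely many by compactness, and each set $F_i=F\cap(a_i,b_i)$ is compact.

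**Lemma 6** *There exist finitely many frequencies $\xi_j>0$, real coefficients $\omega_j$, and positive numbers $c,t_1,\dots,t_r$ such that the function*

$$\Phi(\alpha,t):=\sum_j\omega_j\,\xi_j^{-\alpha}K(t\xi_j)$$

*satisfies $\Phi(\alpha,t)\ge cK(t)$ for all $\alpha\in G$ and $t>0$, and $\Phi(\alpha,t_i)\le-c$ for all $\alpha\in F_i$.*

**Proof:** For $R>1$, define

$$\Phi_i(\alpha,t)=R^{a_i-\alpha}K(Rt)-K(t)+R^{2+\alpha-b_i}K(t/R).$$

This function has the required form, with frequencies $R$, 1 and $1/R$. If $\alpha\in G$, then $\alpha\le a_i$ or $\alpha\ge b_i$. So (6) gives

$$\Phi_i(\alpha,t)\ge\big(R^{a_i-\alpha}+R^{\alpha-b_i}-1\big)K(t)\ge K(t)/R .$$

On the other hand, $\Phi_i(\alpha,1)\le R^{a_i-\alpha}-K(1)+R^{\alpha-b_i}/2$, and $K(1)>1/3$. We can therefore fix $R$ so large that $\Phi_i(\alpha,1)\le-1/4$ on $F_i$, for every $i$. There is then a constant $C'$ such that $|\Phi_i(\alpha,t)|\le C'\min(1,t^2)$ for all $i$, all $\alpha\in[0,1]$ and all $t>0$.

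We place these functions at separate scales. For $T>1$, set

$$t_i=T^i,\qquad\Phi(\alpha,t)=\sum_{i=1}^rt_i^{\alpha+1/2}\,\Phi_i(\alpha,t/t_i).$$

This function again has the required form. On $G$, all its terms are positive, and the first one is at least $K(t)/(RT^2)$. For $\alpha\in F_i$,

$$t_i^{-\alpha-1/2}\Phi(\alpha,t_i)\le-\frac14+C'\sum_{k<i}T^{(k-i)(\alpha+1/2)}+C'\sum_{k>i}T^{(k-i)(\alpha-3/2)}\le-\frac14+\frac{rC'}{\sqrt T}.$$

It suffices to take $T$ large. □

**Proof of theorem 4:** Choose $\gamma>0$ with $\gamma\sum_j|\omega_j|\xi_j\le\eta/3$. For a large parameter $\Lambda$, define

$$q(x)=\frac{\varphi(x)}{W}\Big(1+\gamma\sum_j\omega_j\xi_j\cos(\Lambda\xi_jx)\Big),$$

where $W$ is the normalizing constant. Since $|W-1|\le\eta/3$, the function $q$ is a smooth even density with $|q-\varphi|\le\eta\varphi$. Its characteristic function satisfies

$$W\hat q(\xi)=e^{-\xi^2/2}+\frac\gamma2\sum_j\omega_j\xi_j\Big(e^{-(\xi-\Lambda\xi_j)^2/2}+e^{-(\xi+\Lambda\xi_j)^2/2}\Big).$$

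For $\xi>0$, the second exponential in the bracket is at most $e^{-\xi^2/2}$. So is the first one when $\xi\le\Lambda\xi_j/2$. Hence, for $\xi>0$,

$$W\hat q(\xi)=B(\xi)+\frac\gamma2\sum_j\omega_j\xi_j\,e^{-(\xi-\Lambda\xi_j)^2/2}\,\mathbb 1_{\xi>\Lambda\xi_j/2},\qquad\text{with }0\le B(\xi)\le2e^{-\xi^2/2}.$$

Let $Y$ have density $q$. We insert this decomposition in (7), at the point $(\alpha,t/\Lambda)$. With $V_j=1+Z/(\Lambda\xi_j)$,

$$\int_{\Lambda\xi_j/2}^\infty e^{-(\xi-\Lambda\xi_j)^2/2}\,\frac{K(t\xi/\Lambda)}{\xi^{1+\alpha}}\,d\xi=\frac{\sqrt{2\pi}\,K(t\xi_j)}{(\Lambda\xi_j)^{1+\alpha}}\ \mathbb E\Big[\frac{K(t\xi_jV_j)}{K(t\xi_j)}\,V_j^{-1-\alpha}\,\mathbb 1_{V_j>1/2}\Big].$$

By (6) and dominated convergence, the expectation tends to 1 as $\Lambda\to\infty$, uniformly in $t>0$ and $\alpha\in(0,1]$. Also $K(t\xi_j)\le\max(1,\xi_j^2)K(t)$. Therefore

$$\frac{W\Lambda^{1+\alpha}}{C_\alpha}\,\Psi_Y(\alpha,t/\Lambda)=\gamma\sqrt{\pi/2}\,\big(\Phi(\alpha,t)+o(1)K(t)\big)+\mathcal R(\alpha,t),$$

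where $o(1)$ is uniform in $\alpha$ and $t$. The term $\mathcal R$ is the contribution of $B$. Since $K(t)\le t^2/2$, it satisfies

$$0\le\mathcal R(\alpha,t)\le t^2\Lambda^{\alpha-1}\int_0^\infty\xi^{1-\alpha}e^{-\xi^2/2}\,d\xi .$$

As $\max F<1$, the term $\mathcal R(\alpha,t_i)$ tends to 0 uniformly on $F$. By lemma 6, we can thus fix $\Lambda$ such that

- $\Psi_Y(\alpha,t)>0$ for all $\alpha\in G\setminus\{0\}$ and all $t>0$;
- $\Psi_Y(\alpha,t_i/\Lambda)<0$ for all $i$ and all $\alpha\in F_i$.

Finally,

$$\Psi_X(\alpha,t)=\rho\,\Psi_Y(\alpha,t)+(1-\rho)\,t^\alpha\,\mathbb E|Z|^\alpha .$$

So b) holds for every $\rho$. By continuity in $\alpha$ and compactness of the $F_i$, there exists $\rho_0\in(0,1)$ such that a) holds for all $\rho\in[\rho_0,1)$. Theorem 3 concludes the proof. □

## References

[1] R. Chartrand. Exact reconstruction of sparse signals via nonconvex minimization. *IEEE Signal Processing Letters*, 14(10):707–710, 2007.

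[2] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. In *ACM Symposium on Theory of Computing*, 2007.

[3] G. M. Fung and O. L. Mangasarian. Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *Journal of Optimization Theory and Applications*, 151, 2011.

[4] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 2012.

[5] D. Ge, X. Jiang and Y. Ye. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 129, 2011.

[6] R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Applied and Computational Harmonic Analysis*, 22(3):335–355, 2007.

[7] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *International Conference on Machine Learning*, 2012. arXiv:1205.0079.

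[8] J. Peng, S. Yue and H. Li. NP/CMP equivalence: a phenomenon hidden among sparsity models $l_0$ minimization and $l_p$ minimization for information processing. *IEEE Transactions on Information Theory*, 61, 2015.

[9] P. J. C. Tardivel, R. Servien and D. Concordet. Sparsest representations and approximations of a high-dimensional linear system. Preprint.

[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] M. Wang, W. Xu and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). *IEEE Transactions on Information Theory*, 57, 2011. arXiv:1011.5936.

[12] L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long. Does $\ell_p$-minimization outperform $\ell_1$-minimization? *IEEE Transactions on Information Theory*, 63, 2017.
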